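# COUNTING TRUE CAUSAL EDGES FROM A RANDOM FRACTION OF THE SERIES: MINIMAX RATES AND AN ELBOW AT ONE HALF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When part of a system goes unobserved, temporal causal discovery reports false edges among the remaining series. A recent analysis shows that, under an idealized rule, these edges disappear once every parent of every target is observed. This paper asks what is possible short of that point. There are $n$ observed targets with at most $k$ parents each. Every other series drives at most $\Delta\ge2$ targets and is observed independently with known probability $f$. False edges then cannot in general be identified, but they can be counted. For faithful stationary systems with fixed $k\ge2$, given the law of the observed series, the minimax squared error for the number of true edges among the targets, divided by $n$, is $\Theta(\Delta/n)$ when $f>1/2$. When $f\le1/2$ and lags of order $\log^2n$ are allowed, it is $\Delta/n+n^{-f/(1-f)}$ up to logarithmic factors. The upper bounds allow nonlinear dynamics, feedback and any number of hidden series. Consistent counting breaks down at in-degree of order $\log n$. For linear systems with coefficient and sparse-eigenvalue margins, the same upper rates follow from sufficiently accurate sample correlations, without faithfulness.

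## 1 INTRODUCTION

One reason to run causal discovery on very large panels is that an omitted series may be a common cause of two included ones. Anonymous (2026), who scale PCMCI (Runge et al., 2019) to millions of series, formalize this in their Proposition 1. For a fixed set of targets, an idealized rule keeps all true edges, loses false edges as the panel grows, and becomes exact once the panel contains all parents of the targets. Their experiment reveals a growing random fraction of the system and records the decline in false edges.

That proposition does not say how many false edges remain at an intermediate fraction, and the experiment counts them using the true graph. An analyst who has measured 60% of a system has neither exactness nor ground truth. A better test cannot restore exactness, because a direct edge and a hidden driver can produce the same observed law.

This paper shows that the *number* of false edges is still estimable, and determines how accurately. Random sampling exposes some of the series that contradict an incorrect parent set, and their number can be extrapolated to the unobserved part. For independent units, extrapolation of this kind has the squared-error exponent

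$$\alpha(f)=\min\{1,\ f/(1-f)\}$$

(Polyanskiy et al., 2017; Polyanskiy & Wu, 2019). A causal graph has no independent units. A target can have arbitrarily many plausible parent sets, and one series can contradict the parent sets of arbitrarily many targets, even when all degrees are bounded. The main result is that neither difficulty changes the exponent.

There are three contributions:

1. **An estimator for arbitrary hidden structure.** With fixed target in-degree, its squared error is $\Delta/n+n^{-\alpha(f)}$ up to logarithms. One version uses the observed law and faithfulness. Another uses sample correlations of a linear system with margins.
2. **Matching lower bounds.** Linear Gaussian systems show that both terms are necessary, the second when lags of order $\log^2 n$ are allowed.
3. **The limit on sparsity.** For faithful systems with $2\le\Delta\le\sqrt n$ and horizon at least two, counting is possible up to in-degree $c\log n$ and impossible beyond $C\log n$, where the constants depend on $f$.

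## 2 TEMPORAL CAUSAL DISCOVERY ON A RANDOM PANEL

A finite universe $U$ contains $N$ series. The *node* $(i,t)$ stands for $X^i_t$. A set $S\subseteq U$ of $n\ge3$ *targets* is always observed. For $j\in S$, let $\mathcal P_j$ be the parents of $y_j=(j,0)$. They lie in the window $\mathcal W=U\times\{-L,\dots,-1\}$. Throughout, $|\mathcal P_j|\le k$ for every target, and each series outside $S$ is a parent of at most $\Delta\ge1$ targets. The in-degrees of the other series are unrestricted.

**Observation model.** The panel $V$ contains $S$ and includes each other series independently with probability $f\in(0,1)$, independently of the process. An estimator knows $S,f,k,L$. It is told neither the number nor the labels of the hidden series.

**Estimand.** Let $\psi(B)$ be the number of nodes of $B$ that belong to target series. The goal is to estimate

$$\bar d=\frac1n\sum_{j\in S}\psi(\mathcal P_j).\tag{1}$$

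Thus $n\bar d$ is the number of true lagged edges among the targets. An output $\hat E$ on $S$ that contains all true edges, as that of the idealized rule does, has exactly $|\hat E|-n\bar d$ false ones.

The upper bounds hold unchanged for any fixed scores $\psi_j(B)\in[0,k]$. They therefore also cover the mean in-degree including hidden parents, and the number of true edges on a list fixed in advance.

## 3 THE ESTIMATOR: SCREEN, CLEAR, EXTRAPOLATE

The estimator is built on a *test system*, which specifies three things.

- *Claims* are pairs $c=(j,B)$, with $B\subseteq\mathcal W$ and $|B|\le k$, that propose $B$ as the parent set of $j$. Write $A_c$ for the non-target series appearing in $B$.
- Each claim has a set $Q_c\subseteq U$ of series that *object* to it.
- *Suspects* are pairs $(c,z)$, where $z\in\mathcal W$ is a node of an objecting series that might be a missing parent. Each has a *veto set* $Q_{c,z}\supseteq Q_c$ of series.

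Claims for which $Q_c$ meets $S\cup A_c$ are discarded, as are suspects for which $Q_{c,z}$ meets $S\cup A_c$. Sections 4.2 and 4.3 give two test systems. In both, each membership question is decided from the series it mentions, so Algorithm 1 uses only the observed panel.

### 3.1 PILOT SCREENING

Fix $0<p<f$. Each observed non-target joins a pilot $V_0$ with probability $p/f$ and otherwise joins $V_1$. A claim is *live* if $Q_c\cap V_0=\emptyset$. Given $V_0$, each remaining non-target lies in $V_1$ independently with probability

$$g=\frac{f-p}{1-p}.$$

### 3.2 CLEARING SUSPECTS

For a live claim, let $R_c$ be the set of series containing a node $z$ such that $(c,z)$ is a suspect and $Q_{c,z}\cap V_0=\emptyset$. Only these series count against the claim. Without this step, one common descendant could affect the weights of nearly all targets at once.

### 3.3 EXTRAPOLATION

Let $\ell_u(r)=\sum_{a=0}^u\binom ua(-r)^a/a!$ be the Laguerre polynomials, and put

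$$s=\alpha(g)\log n,\qquad \varphi(u)=\int_0^s e^{-r}\ell_u(r/g)\,dr.\tag{2}$$

The weight $\varphi(|R_c\cap V_1|)$ is close to one if $R_c$ is empty. Otherwise its mean is close to zero, whatever the size of $R_c$.

**Algorithm 1** Counting true edges

```
Split the observed non-targets into V0 and V1          ▷ Stage 1: screen
Keep the live claims whose series are all observed
for each kept claim c = (j, B) do
    u_c ← |R_c ∩ V1|                                   ▷ Stage 2: clear
    Z_c ← ψ(B) · g^(−|A_c ∩ V1|) · φ(u_c)              ▷ Stage 3: extrapolate
return d̂ = (1/n) Σ Z_c, clipped to [0, k]
```

## 4 WHEN IS EXTRAPOLATION RELIABLE?

### 4.1 THREE REQUIREMENTS

Let $S\subseteq W\subseteq U$. A claim $c$ is *unopposed in $W$* if $A_c\subseteq W$ and $Q_c\cap W=\emptyset$. A suspect $(c,z)$ is unopposed in $W$ if $A_c\subseteq W$ and $Q_{c,z}\cap W=\emptyset$. A test system must provide the following.

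- **(R1) Exposure.** Each $(j,\mathcal P_j)$ is a claim to which no series objects. Every other claim $c$ has a suspect with $Q_{c,z}=Q_c$.
- **(R2) Uniqueness.** In every $W$, each target has at most one unopposed claim.
- **(R3) Bounded sharing.** In every $W$ and for every series $i$, at most $D$ unopposed suspects $(c,z)$ have $z$ in series $i$. Here $D\ge1$.

**Proposition 1** (Risk bound; proof in Section A.1). *Under (R1)–(R3),*

$$\mathbb E(\hat d-\bar d)^2\le k^3g^{-k}\left[\frac{2\Delta}{n}+18D\,(4/p)^{2k+1}\Lambda^2\,n^{-\alpha(g)}\right],\tag{3}$$

*where $\Lambda=\log n$. If $g>1/2$, one may instead take $\Lambda=2g/(2g-1)$.*

Neither $N$ nor $L$ appears in (3).

### 4.2 THE MINIMAX RATE ON FAITHFUL SYSTEMS

**Assumption 1** (Faithful universe). The series in $U$ follow a stationary structural model with arbitrary mechanisms, lags in $\{1,\dots,L\}$, and noise terms that are mutually independent and i.i.d. over time. Their law is Markov and faithful to the time-series graph.

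This is the structural model of Anonymous (2026), imposed on $U$ and not on $V$. As in their Proposition 1, the estimator has population access: it receives the law of the observed series.

**Population tests.** The pair $c=(j,B)$ is a claim if every $b\in B$ is dependent on $y_j$ given $B\setminus\{b\}$. A node $z\notin B\cup\{y_j\}$ at a time $\le0$ objects if it is dependent on $y_j$ given $B$, and a series objects if one of its nodes does. Every objecting $z\in\mathcal W$ gives a suspect. Its veto set consists of $Q_c$ and all series having a node $w\notin B\cup\{y_j,z\}$, at a time $\le 0$, that is dependent on $z$ given $B$.

**Proposition 2** (Population tests; proof in Section A.2). *Under Assumption 1, these tests satisfy (R1)–(R3) with $D=k+1$.*

Property (R3) is the central structural fact. When several unopposed suspects share a node, the latest of their targets must hold all the others in its conditioning set.

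Let $\mathcal R^\star$ be the minimax value of $\mathbb E(\hat d-\bar d)^2$ over all systems that satisfy Assumption 1 and the bounds $k,L,\Delta$ of Section 2.

**Theorem 1** (Minimax rate; proof in Section A.5). *Fix $f\in(0,1)$ and $k\ge2$. There are $c,C>0$, depending only on $f$ and $k$, such that the following hold for all large $n$ and all $2\le\Delta\le n$.*

*(a) If $f>1/2$ and $L\ge2$, then $c\Delta/n\le\mathcal R^\star\le C\Delta/n$.*

*(b) If $f\le1/2$ and $L\ge C\log^2n$, then*

$$c\left(\frac\Delta n+\frac{n^{-f/(1-f)}}{\log^4n}\right)\le\mathcal R^\star\le C\left(\frac\Delta n+n^{-f/(1-f)}\log^{2k+3}n\right).$$

*Algorithm 1 attains the upper bounds, which hold for every $L$.*

Observing 51% of the non-targets thus gives the same order of error as observing 99%. At $f=1/3$ and bounded $\Delta$, the squared error rises from order $n^{-1}$ to $n^{-1/2}$, up to logarithms.

**Theorem 2** (In-degree threshold; proof in Section A.5). *Fix $f\in(0,1)$. There is $c_f>0$ such that, for all large $n$, all $L\ge2$ and all $2\le\Delta\le\sqrt n$:*

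*(a) if $k\le c_f\log n$, then $\mathcal R^\star\le n^{-f/4}$;*

*(b) if $k\ge1+\log n/\log(1/f)$, then $\mathcal R^\star\ge1/72$.*

### 4.3 FINITE RECORDS WITHOUT FAITHFULNESS

Exact independence cannot be read from data. For linear systems, thresholded residual covariances can replace it.

**Assumption 2** (Linear system with margins). The series in $U$ follow a stable linear vector autoregression with independent innovations and are scaled to unit variance. For known $\beta,\mu\in(0,1]$, every parent of a target has a coefficient of magnitude at least $\beta$, and every set of at most $2k$ nodes of $\mathcal W$ has correlation matrix $\succeq\mu I$.

This assumption permits cancelling paths, so a parent may be marginally uncorrelated with its target. Set

$$K=\frac{4k}\mu,\qquad\theta=\frac{\mu\beta}5,\qquad\theta_0=\frac{\theta^2}{16K},\qquad\eta=\frac{\theta_0}{K^2}=\frac{\mu^5\beta^2}{25600\,k^3}.$$

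**Sample tests.** Let $\hat\Gamma_{uv}$ be the sample correlation of the series of nodes $u$ and $v$ at the corresponding lag. For $(j,B)$ and $y=y_j$, define

$$\hat w=\hat\Gamma_{BB}^{-1}\hat\Gamma_{By},\qquad\hat\kappa(z)=\hat\Gamma_{zy}-\hat\Gamma_{zB}\hat w.$$

The pair is a claim if $\hat w$ exists and all its entries have magnitude at least $\beta/2$. A node $z\ne y$ with time in $[-2L,0]$ objects if $|\hat\kappa(z)|>\theta_0$. A node $z\in\mathcal W$ gives a suspect if $|\hat\kappa(z)|>\theta$, and its veto set is $Q_c$.

**Theorem 3** (Finite records; proof in Section A.3). *Let Assumption 2 hold. Suppose that, with probability at least $1-1/n$, all sample correlations in $U$ up to lag $2L$ are within $\eta$ of their population values. Then Algorithm 1, with the sample tests and a suitable $p$, satisfies*

$$\mathbb E(\hat d-\bar d)^2\le C_{f,k}\left(\frac\Delta n+\frac{\log^{2k+3}n}{\mu^4\beta^2}\,n^{-\alpha(f)}\right).$$

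*For $f>1/2$ the logarithmic factor can be dropped.*

Suppose, as in Assumption 2 of Anonymous (2026), that each sample correlation errs by more than $\eta$ with probability at most $ae^{-bT_{\rm eff}\eta^2}$. A union bound then gives the hypothesis once $T_{\rm eff}\ge C_{a,b}\,\eta^{-2}\log(NL)$.

## 5 LIMITS OF EVERY METHOD

Three families of systems supply the lower bounds. Each defeats estimators that know the observed law, and hence estimators that use a record of any length.

**Proposition 3** (Obstructions; proof in Section A.4). *Fix $f\in(0,1)$.*

*(a) **Chains of drivers.** If $f<1/2$, $k\ge1$, $\Delta\ge2$, $L\ge C_f\log^2n$ and $n$ is large, then $\mathcal R^\star\ge c_fn^{-f/(1-f)}/\log^4n$.*

*(b) **Hubs.** If $k,L\ge2$ and $2\le\Delta\le n$, then $\mathcal R^\star\ge(1-f)\Delta/(32n)$.*

*(c) **Joint drivers.** If $L,\Delta\ge2$ and $nf^{k-1}\le1$, then $\mathcal R^\star\ge1/72$.*

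*The systems in (a) and (b) are linear and Gaussian. They also satisfy Assumption 2 with $\beta=1/2$, and with $\mu=c_f/\log^2n$ and $\mu=c_k$ respectively.*

The exponent in Theorem 3 is therefore optimal over classes that allow such lags and eigenvalues.

The chains in (a) would be easy to learn if fully observed. Every series is white noise with at most one parent. That parent has correlation at least $1/2$ with it and outranks all other candidates, so the systems are screenable in the sense of Anonymous (2026).

The shortest chain also shows why false edges cannot simply be removed. Give each pair of targets either a direct edge or one common driver, with equal probability and the same law for the pair. Every method then misclassifies the pair with probability at least $(1-f)/2$.

## 6 RELATED WORK

**Discovery with hidden series.** FCI and its temporal descendants return the graph features shared by all models compatible with the observed independences (Spirtes et al., 2000; Gerhardus & Runge, 2020). Individual edges can be recovered under further restrictions, such as non-Gaussian noise with few hidden components (Geiger et al., 2015) or diffusion over random graphs (Matta et al., 2020). Faller et al. (2024) compare outputs across subsets of variables to falsify them. Here the sampling of the variables is random and the graph is worst-case, and the result is a minimax rate for the true count.

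**Estimating the unseen.** Signed extrapolation goes back to Good & Toulmin (1956), and Orlitsky et al. (2016) developed its smoothed forms. The exponent $\alpha(f)$, with its elbow, was established for lossy population recovery by Polyanskiy et al. (2017), with overlapping independent results by De et al. (2017). Polyanskiy & Wu (2019) obtained it for counting distinct elements. These are the closest results. Lemmas 1 and 3 are explicit versions of their one-dimensional bounds, and Proposition 3(a) embeds their problem in a causal model. The new content is that general sparse causal structure is no harder, apart from hubs and logarithms.

**Sampled graphs.** Frank (1978) and Klusowski & Wu (2020) estimate component counts from the subgraph induced by random vertices. In their model the true edges among sampled vertices are visible. Here those edges are the unknown, because hiding a series changes the dependences among the others.

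**Tools.** The packing argument of Lemma 2 is that of Clarkson & Shor (1989). Requirement (R2) for population tests is the uniqueness of Markov boundaries (Pearl, 1988). The factors $1/g$ are the weights of Horvitz & Thompson (1952).

## 7 DISCUSSION AND LIMITATIONS

Removing the false edges among a set of targets can require every one of their parents. Counting them requires only a fixed random fraction of the system, provided in-degrees are bounded and $\Delta=o(n)$. Beyond one half, a larger fixed fraction improves only the constant in the worst-case error.

**Limitations and open directions.** The sampling probability must be known and inclusion must be independent, so hand-picked panels are not covered. The results are statistical, and no experiments were run. Algorithm 1 enumerates on the order of $(|V|L)^k$ sets per target, its constants are large, and its population tests range over the whole observed past. For $f\le1/2$ the bounds differ by logarithmic factors. The lower bound below the elbow uses growing lags and shrinking eigenvalues, and the optimal rate with these quantities fixed is not determined here.

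## APPENDIX

## A PROOFS FOR SECTIONS 4 AND 5

### A.1 THE RISK BOUND

**Lemma 1** (Extrapolation weights). *The weights (2) satisfy $\varphi(0)=1-e^{-s}$ and*

$$|\mathbb E\varphi(\mathrm{Bin}(v,g))|\le\delta:=2n^{-\alpha(g)/2}\quad(v\ge1),\qquad \Phi^2:=\sup_u\varphi(u)^2\le\Lambda^2n^{1-\alpha(g)}.$$

*Proof.* Two classical facts are used (Szegő, 1975): $|\ell_v(r)|\le e^{r/2}$ for $r\ge0$, and $\int_0^\infty e^{-r}\ell_v(r)\,dr=0$ for $v\ge1$. The value of $\varphi(0)$ follows from $\ell_0=1$.

If $u\sim\mathrm{Bin}(v,g)$, then $\mathbb E\binom ua=\binom vag^a$, so $\mathbb E\ell_u(r/g)=\ell_v(r)$. For $v\ge1$ this gives

$$|\mathbb E\varphi(u)|=\Big|\int_s^\infty e^{-r}\ell_v(r)\,dr\Big|\le2e^{-s/2}=\delta.$$

Also $|\varphi(u)|\le\int_0^se^{r(1-2g)/(2g)}\,dr$. For $g\le1/2$, the square of this integral is at most $s^2n^{(1-2g)/(1-g)}=s^2n^{1-\alpha(g)}$. For $g>1/2$, the integral is at most $\min\{s,\,2g/(2g-1)\}$. Finally $s\le\log n$. □

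**Lemma 2** (Packing). *Under (R2) and (R3), for every $q\in(0,1)$ and every series $i$,*

$$\sum_c(1-q)^{|Q_c|}\le nq^{-k},\qquad\sum_{(c,z):\ z\text{ in series }i}(1-q)^{|Q_{c,z}|}\le Dq^{-k}.$$

*Proof.* Form $W$ by adding each non-target to $S$ independently with probability $q$. The sets $A_c$ and $Q_c$ are disjoint subsets of $U\setminus S$. Hence $c$ is unopposed with probability $q^{|A_c|}(1-q)^{|Q_c|}\ge q^k(1-q)^{|Q_c|}$. By (R2), these probabilities sum to at most $n$. The second bound follows in the same way from (R3). □

*Proof of Proposition 1.* Clipping cannot increase the error, so omit it. For every live claim, observed or not, put

$$H_c=\prod_{i\in A_c\setminus V_0}\frac{\mathbf 1\{i\in V_1\}}g,\qquad Z_c=\psi(B)\,H_c\,\varphi(|R_c\cap V_1|).$$

Then $\hat d=n^{-1}\sum_{c\text{ live}}Z_c$. Given $V_0$,

$$\mathbb EH_c=1,\qquad \mathbb EH_cH_{c'}=g^{-|(A_c\cap A_{c'})\setminus V_0|}\le g^{-k}.$$

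Write $\hat d=\hat d_{\rm true}+\hat d_{\rm false}$, separating the claims $(j,\mathcal P_j)$ from the rest.

*True claims.* By (R1) these are always live and have $R_c=\emptyset$. Given $V_0$, the mean of $\hat d_{\rm true}$ is therefore $(1-e^{-s})\bar d$. Two of its terms are uncorrelated unless their sets $A_c$ meet, and each such set meets at most $k\Delta$ of them. Hence

$$\mathbb E(\hat d_{\rm true}-\bar d)^2\le k^2e^{-2s}+k^3g^{-k}\Delta/n.\tag{4}$$

*False claims.* Condition on $V_0$. For a live false claim, $R_c$ is nonempty by (R1). It is contained in $Q_c$, so it is disjoint from $S\cup A_c\cup V_0$. Thus $|R_c\cap V_1|\sim\mathrm{Bin}(|R_c|,g)$.

Call an ordered pair $(c,c')$ of live false claims *overlapping* if $R_c$ meets $A_{c'}\cup Q_{c'}$. Every pair $(c,c)$ overlaps. If neither $(c,c')$ nor $(c',c)$ overlaps, then $R_c$, $R_{c'}$ and $A_c\cup A_{c'}$ are pairwise disjoint. The expectation factorizes, and Lemma 1 gives

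$$|\mathbb E[Z_cZ_{c'}\mid V_0]|\le k^2g^{-k}\delta^2.$$

For all other pairs the same quantity is at most $k^2g^{-k}\Phi^2$. Let $M_1$ count live claims and $M_2$ count overlapping ordered pairs. Then

$$\mathbb E\hat d_{\rm false}^{\,2}\le k^2g^{-k}n^{-2}\left(\delta^2\,\mathbb EM_1^2+2\Phi^2\,\mathbb EM_2\right).\tag{5}$$

Put $q=p/4$, so that $\sqrt{1-p}\le(1-q)^2$. For $Q,Q'\subseteq U\setminus S$,

$$\mathbb P\big(V_0\cap(Q\cup Q')=\emptyset\big)\le(1-p)^{(|Q|+|Q'|)/2}\le(1-q)^{2|Q|+2|Q'|}.$$

Lemma 2 then gives $\mathbb EM_1^2\le n^2q^{-2k}$.

An overlapping pair $(c,c')$ requires a series $i\in A_{c'}\cup Q_{c'}$ and a suspect $(c,z)$, with $z$ in series $i$, such that $V_0$ misses $Q_{c'}\cup Q_{c,z}$. Summing first over $(c,z)$, then over $i$, and then over $c'$,

$$\mathbb EM_2\le Dq^{-k}\sum_{c'}(k+|Q_{c'}|)(1-q)^{2|Q_{c'}|}\le D(k+1/q)\,nq^{-2k}.$$

The last step uses $v(1-q)^v\le1/q$ and Lemma 2.

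Since $k+1/q\le2k/q$, inequality (5) and Lemma 1 yield

$$\mathbb E\hat d_{\rm false}^{\,2}\le8k^3g^{-k}Dq^{-2k-1}\Lambda^2n^{-\alpha(g)}.$$

Adding (4) and using $(a+b)^2\le2a^2+2b^2$ proves (3). □

**Choice of the pilot rate.** For $f>1/2$, take $p=f-1/2$. Then $g=1/(3-2f)>1/2$, and (3) is at most

$$C_{f,k}\,(\Delta+D)/n.\tag{6}$$

For $f\le1/2$, take $p=f/(2\log n)$. Then $f\ge g\ge f-p\ge f/2$. The function $\alpha$ is 4-Lipschitz, so $n^{-\alpha(g)}\le e^{2f}n^{-\alpha(f)}$, and (3) is at most

$$C_{f,k}\big(\Delta/n+Dn^{-\alpha(f)}\log^{2k+3}n\big).\tag{7}$$

### A.2 POPULATION TESTS

Under Assumption 1, conditional independence among finitely many nodes is d-separation, written $\perp$. It satisfies decomposition, weak union, contraction, intersection and composition (Pearl, 1988). These properties carry over to the infinite time-series graph. Indeed, any finitely many statements have the same truth values in a finite subgraph that contains a witness for each d-connection among them.

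*Proof of Proposition 2.* Write $y=y_j$.

**(R1).** Adjacent nodes are never d-separated, so $(j,\mathcal P_j)$ is a claim. Every other node at a time $\le0$ is a non-descendant of $y$, so no node objects to it. By weak union, no proper superset of $\mathcal P_j$ is a claim.

Any other claim $c=(j,B)$ therefore omits a parent $z$, which objects and gives a suspect. Let $w\notin B\cup\{y,z\}$ be d-connected to $z$ given $B$. If an active path from $w$ to $z$ passes through $y$, its initial segment connects $w$ to $y$. Otherwise append the edge $z\to y$. The longer path is active because $z$ is a non-collider outside $B$. In both cases $w$ is d-connected to $y$, so $Q_{c,z}=Q_c$.

**(R2).** Let $(j,B)$ and $(j,B')$ both be unopposed in $W$. By composition,

$$y\perp B'\setminus B\mid B\qquad\text{and}\qquad y\perp B\setminus B'\mid B'.$$

Intersection gives $y\perp B\triangle B'\mid B\cap B'$. If $b\in B\setminus B'$, then decomposition and weak union give $y\perp b\mid B\setminus\{b\}$, contrary to the definition of a claim. Thus $B\subseteq B'$, and by symmetry $B=B'$.

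**(R3).** Fix $W$ and a series $i$ that carries an unopposed suspect. Then $i\notin W$. Shift each unopposed suspect in series $i$ in time so that its node becomes $z=(i,0)$. Each becomes a pair $(y,B)$, where $y$ is a target node at a time $\tau\in[1,L]$ and $B$ consists of earlier nodes of series in $W$. The definitions give $z\not\perp y\mid B$ and

$$z\perp w\mid B\quad\text{for every node }w\notin B\cup\{y\}\text{ of a series in }W\text{ at a time}\le\tau.\tag{8}$$

By (R2), distinct suspects give distinct nodes $y$.

Choose $(y,B)$ with $\tau$ largest, and let $(y',B')$ be any other pair, with time $\tau'\le\tau$. It suffices to show $y'\in B$, since then there are at most $k+1$ pairs.

Suppose $y'\notin B$. By (8) and composition, $z\perp(B'\cup\{y'\})\setminus B\mid B$. Weak union gives

$$z\perp y'\mid B\cup B'.$$

Let $B_0$ be the nodes of $B$ at times $\le\tau'$. Consider a path from $z$ to $y'$ that is active given $B_0\cup B'$. All its nodes are ancestors of $\{z,y'\}\cup B_0\cup B'$, so they lie at times $\le\tau'$. The path avoids $B\setminus B_0$ and would remain active given $B\cup B'$. No such path exists, and so

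$$z\perp y'\mid B_0\cup B'.$$

Applying (8) to $(y',B')$ gives $z\perp B_0\setminus B'\mid B'$. Contraction and decomposition now give $z\perp y'\mid B'$, a contradiction. □

### A.3 SAMPLE TESTS

*Proof of Theorem 3.* Condition on a record of the universe whose correlations are all within $\eta$. The test system is then fixed, and $V$ retains its sampling law. The remaining records contribute at most $k^2/n$ to the risk, because of clipping. By (6) and (7), it suffices to verify (R1)–(R3) with

$$D=8K^2/\theta^2=3200\,k^2/(\mu^4\beta^2).$$

*Preliminary bounds.* Since $2k\eta\le\mu/2$, every $C\subseteq\mathcal W$ with $|C|\le2k$ has $\hat\Gamma_{CC}\succeq(\mu/2)I$. Hence, for $|B|\le k$,

$$\|\hat\Gamma_{BB}^{-1}x\|_1\le(2k/\mu)\|x\|_\infty.\tag{9}$$

In particular $1+\|\hat w\|_1\le K$. The same bound holds for the true coefficient vector $a$ of a target.

Let $r=y-\hat w\cdot B$ be the residual evaluated on an independent copy of the process, so that $\hat w$ is a constant. Then $\operatorname{Var}r\le K^2$, and every node $z$ with time in $[-2L,0]$ satisfies

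$$|\operatorname{Cov}(r,z)-\hat\kappa(z)|\le K\eta=\theta_0/K.\tag{10}$$

*The true claim.* Take $B=\mathcal P_j$. The vector $\hat\Gamma_{BB}(\hat w-a)=\hat\Gamma_{By}-\hat\Gamma_{BB}a$ has entries of magnitude at most $K\eta$. By (9),

$$\|\hat w-a\|_1\le K^2\eta/2=\theta_0/2\le\beta/2.$$

So $(j,\mathcal P_j)$ is a claim. Its residual is the innovation of $y$ plus $(a-\hat w)\cdot B$. The innovation is uncorrelated with every node $z\ne y$ at a time $\le0$. By (10), $|\hat\kappa(z)|\le\theta_0/2+\theta_0/K\le\theta_0$, and no node objects.

*Two distinct claims.* Let $(j,B)$ and $(j,B')$ be distinct claims, and put $C=B\cup B'$. Then some node of $C$ gives a suspect for one of them. To see this, suppose otherwise and set $x=\hat w-\hat w'$, padded with zeros to $C$. The vector $\hat\Gamma_{CC}x=(\hat\kappa'-\hat\kappa)|_C$ vanishes on $B\cap B'$. On $B\triangle B'$ one of its two terms vanishes, so its entries have magnitude at most $\theta$. Also $|x_z|\ge\beta/2$ on $B\triangle B'$. Therefore

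$$\frac\mu2\|x\|_2^2\le x^\top\hat\Gamma_{CC}x\le\theta\sum_{z\in B\triangle B'}|x_z|\le\frac{2\theta}\beta\|x\|_2^2=\frac{2\mu}5\|x\|_2^2,$$

which is impossible because $x\ne0$.

The node of a suspect objects, since $\theta>\theta_0$, so this proves (R2). Taking $B'=\mathcal P_j$ completes (R1).

*Sharing.* Suppose $m$ suspects in series $i$ are unopposed in $W$. Shift them so that all have node $z=(i,0)$, and let $r_1,\dots,r_m$ be the shifted residuals. By (R2) their target nodes are distinct. By (10), $|\operatorname{Cov}(r_b,z)|\ge\theta/2$ for each $b$.

Take $b\ne b'$, with the target node of $r_b$ no earlier than that of $r_{b'}$. Every node in $r_{b'}$ belongs to a series in $W$, differs from the target node of $r_b$, and lies between $0$ and $2L$ steps before it. None of these nodes objects to the claim behind $r_b$. By (10), each has covariance at most $2\theta_0$ in magnitude with $r_b$, and so

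$$|\operatorname{Cov}(r_b,r_{b'})|\le2K\theta_0=\theta^2/8.$$

Choose signs $\sigma_b$ with $\operatorname{Cov}(\sigma_br_b,z)>0$. By Cauchy–Schwarz,

$$\frac{m^2\theta^2}4\le\operatorname{Var}\Big(\sum_b\sigma_br_b\Big)\le mK^2+\frac{m^2\theta^2}8.$$

Thus $m\le8K^2/\theta^2$. □

### A.4 LOWER BOUNDS

**Unrolling.** Take a DAG model on variables $\xi_a$, with integer time stamps $t_a$ that increase along edges. From i.i.d. copies $\xi^{(m)}$, $m\in\mathbb Z$, define $X^a_{m+t_a}=\xi_a^{(m)}$. This is a stationary structural model whose graph is a disjoint union of copies of the DAG. It is faithful if the DAG model is. The law of any panel depends only on the stamps and the marginal law of its variables.

Each system below is a union of independent unrolled models. Leftover targets are isolated white noise.

For a signed measure $\pi$ on the nonnegative integers, write $\pi^f=\sum_v\pi(v)\,\mathrm{Bin}(v,f)$. Its generating function is that of $\pi$ evaluated at $1-f+fx$.

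**Lemma 3** (Two priors; after Polyanskiy et al., 2017). *Fix $f<1/2$ and let $\alpha=f/(1-f)$. For large $n$ there are $M\le C_f\log^2n$ and distributions $\pi_0,\pi_1$ on $\{0,\dots,M\}$ such that*

$$\pi_1(0)-\pi_0(0)=\frac{n^{-\alpha/2}}{2(M+1)},\qquad\chi^2(\pi_1^f\,\|\,\pi_0^f)\le\frac1n.$$

*Proof.* Put $\lambda=\log n$ and

$$G(w)=\exp\Big(-\frac{\alpha\lambda}2\cdot\frac{1+w}{1-w}\Big)=\sum_vG_vw^v.$$

The coefficients are real and $G_0=n^{-\alpha/2}$. Since $|G|\le1$ on the open unit disc, $|G_v|\le1$.

Let $\varrho=1-1/\lambda$ and $a=f+1/\lambda$. For $|x|=1$, the point $w=\varrho(1-f+fx)$ satisfies $|w-(1-a)|\le f/\lambda+\varrho f=f\le a$. It follows that

$$\operatorname{Re}\frac{1+w}{1-w}\ge\frac1a-1\ge\frac1\alpha-\frac1{\lambda f^2},$$

and so $|G(w)|\le e^{\alpha/(2f^2)}n^{-1/2}$.

Let $m=\lceil2\lambda^2\rceil$ and $F(w)=\sum_{v\le m}G_v\varrho^vw^v$. On the closed unit disc, $|F(w)-G(\varrho w)|\le\lambda n^{-2}$. Hence $|F(1-f+fx)|\le Cn^{-1/2}$ for $|x|=1$, with $C$ depending only on $f$. In particular $|F(1)|\le Cn^{-1/2}$.

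Let $\nu$ be the coefficient sequence of $F(w)-F(1)w$. It sums to zero, has $\nu(0)=n^{-\alpha/2}$, and satisfies $|\nu(v)|\le2$ for large $n$. The measure $\nu^f$ is supported on $\{0,\dots,m\}$, and Parseval's identity gives $\sum_u\nu^f(u)^2\le4C^2/n$.

Take $M=\lceil(m+1)/f\rceil$. Let $\pi_0$ be uniform on $\{0,\dots,M\}$, and let $\pi_1=\pi_0+\nu/(2(M+1))$. For $u\le m$,

$$\pi_0^f(u)=\frac{\mathbb P(\mathrm{Bin}(M+1,f)\ge u+1)}{f(M+1)}\ge\frac1{2(M+1)}.$$

The equality sums over the position of the $(u+1)$-st success. The inequality holds because a binomial median is at least the integer part of the mean. Therefore $\chi^2(\pi_1^f\,\|\,\pi_0^f)\le2C^2/(n(M+1))$, which is at most $1/n$ for large $n$. □

*Proof of Proposition 3(a).* Take $M$ from Lemma 3. Let $(\zeta_0,\dots,\zeta_{M+1})$ be centered Gaussian with covariance $\gamma^{|a-b|}$, where $\gamma=2^{-1/(M+1)}$. For $J\subseteq\{1,\dots,M\}$, define a model with

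- a target $x=\zeta_0$ with stamp $-1$;
- a target $y=\zeta_{M+1}$ with stamp $0$;
- non-targets $h_a=\zeta_a$ with stamps $-1-a$, for $a\in J$.

If $J=\emptyset$, the DAG is $x\to y$. If $J=\{a_1<\dots<a_v\}$, it is

$$x\leftarrow h_{a_1}\leftarrow\dots\leftarrow h_{a_v}\to y.$$

The variables form a Gaussian Markov chain with nonzero neighboring correlations, so the model is faithful. Lags are at most $M+1$, in-degrees are at most one, and coefficients are at least $1/2$. The covariance has eigenvalues at least $(1-\gamma)/(1+\gamma)\ge c_f/\log^2n$.

The targets are joined by an edge exactly when $J=\emptyset$. The observed law is that of the model indexed by the observed part of $J$.

Use $\lfloor n/2\rfloor$ independent models. Under prior $b\in\{0,1\}$, each model draws $v\sim\pi_b$ and then a uniform $v$-subset $J$. The observed part of $J$ has size distributed as $\pi_b^f$ and is uniform given its size. The $\chi^2$ divergence between the two laws of the whole observation is therefore at most $(1+1/n)^{n/2}-1<1$. Their total variation distance is at most $1/2$.

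The prior means of $\bar d$ differ by some $\varepsilon\ge c_fn^{-\alpha/2}/\log^2n$, and its variance is at most $1/n$ under each prior. Since $\alpha<1$, Chebyshev's inequality places $\bar d$ within $\varepsilon/4$ of its mean with probability at least $7/8$ for large $n$.

Given any estimator, guess the prior whose mean is nearer to $\hat d$. The two error probabilities sum to at least $1/2$. Hence $|\hat d-\bar d|\ge\varepsilon/4$ with probability at least $1/8$ under one of the priors, and $\mathcal R^\star\ge\varepsilon^2/128$. □

*Proof of Proposition 3(b).* Let $h,e_0,\dots,e_{\Delta-1}$ be independent standard Gaussians. The targets are $x=h+e_0$, with stamp $-1$, and $y_i=h+e_i$ for $1\le i<\Delta$, with stamp $0$. There is one non-target, with stamp $-2$, chosen in one of two ways.

In model A the non-target is $h$. It is the only parent of every target. The model is faithful, because all conditional covariances given sets that omit $h$ are positive.

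In model B the non-target is $h'=h+x$. Then

$$x=\tfrac35h'+e',\qquad y_i=h'-x+e_i,$$

where $e'$ has variance $1/5$ and $h',e',e_1,\dots,e_{\Delta-1}$ are independent. This model has $\Delta-1$ edges among its targets.

To check that model B is faithful, let $Y$ be any set of variables $y_l$ outside the pair under test, and put $\sigma=\operatorname{Var}(h\mid Y)>0$. Then

$$\operatorname{Cov}(h',x\mid Y)=2\sigma+1,\qquad\operatorname{Cov}(x,y_i\mid Y)=\sigma,\qquad\operatorname{Cov}(h',y_i\mid Y)=2\sigma,$$

$$\operatorname{Cov}(x,y_i\mid h',Y)=-\operatorname{Var}(x\mid h',Y),\qquad\operatorname{Cov}(h',y_i\mid x,Y)=\operatorname{Var}(h'\mid x,Y).$$

All five are nonzero. For $i\neq l$ and any set $Z$ of other variables, $\operatorname{Cov}(y_i,y_l\mid Z)=\operatorname{Var}(h'-x\mid Z)$. This vanishes exactly when $Z$ contains both $h'$ and $x$, as d-separation requires.

In both models the standardized coefficients have magnitude at least $1/2$. The correlation matrices of at most $2k$ variables form a finite list of positive definite matrices that does not grow with $\Delta$. This gives $\mu=c_k$.

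Take $\lfloor n/\Delta\rfloor$ groups, each independently of type A or B with equal probability. The targets have the same law under both types. The type of a group whose non-target is hidden therefore remains uniform given the observation, independently of the other groups. The expected posterior variance of $\bar d$ is at least

$$\Big\lfloor\frac n\Delta\Big\rfloor(1-f)\frac{(\Delta-1)^2}{4n^2}\ge\frac{(1-f)\Delta}{32n}.\qquad\square$$

*Proof of Proposition 3(c).* The hypothesis forces $k\ge2$. Let $\mathcal G_0$ have edges $u_i\to x$ and $u_i\to y$ for $1\le i<k$, and let $\mathcal G_1$ add $x\to y$. All variables take values $\pm1$. The targets are $x$ and $y$, and the stamps of $u_i,x,y$ are $-2,-1,0$.

For discrete DAG models, the unfaithful parameters have Lebesgue measure zero (Meek, 1995). So there is a strictly positive law $P_0$ that is Markov and faithful to $\mathcal G_0$. For small $\epsilon>0$, define

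$$P_1(u,x,y)=P_0(u,x,y)+\epsilon\,xy\prod_iu_i.$$

Summing over any one variable removes the perturbation. The two laws thus agree on every proper subset of the variables. In particular the $u_i$ remain independent, so $P_1$ is Markov to $\mathcal G_1$.

Every conditional dependence of $P_0$ persists for small $\epsilon$. The only pairwise d-connection in $\mathcal G_1$ that is absent from $\mathcal G_0$ is between $x$ and $y$ given all of $u$. For this pair,

$$P_1(u,x,y)-\frac{P_1(u,x)P_1(u,y)}{P_1(u)}=\pm\epsilon\ne0.$$

Hence $P_1$ is faithful to $\mathcal G_1$.

Compare $\lfloor n/2\rfloor$ copies of $P_0$ with as many copies of $P_1$. The values of $\bar d$ differ by at least $1/3$. The observations coincide unless some copy has all $k-1$ drivers observed, which has probability at most $nf^{k-1}/2\le1/2$. Where they coincide, the two squared errors average at least $(1/3)^2/4$. Thus $\mathcal R^\star\ge1/72$. □

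### A.5 THE MINIMAX THEOREMS

*Proof of Theorem 1.* The upper bounds are (6) and (7), with $D=k+1$ from Proposition 2. Proposition 3(b) gives the lower bound $c\Delta/n$ for every $f$. This settles part (a), and also part (b) at $f=1/2$. For $f<1/2$, take the larger of the bounds in Proposition 3(a) and 3(b). □

*Proof of Theorem 2.* Part (b) is Proposition 3(c). For part (a), take $p=f/2$ in (3). Then $g\ge f/2$ and $\alpha(g)\ge g\ge f/2$. With $D=k+1$ and $\Delta\le\sqrt n$,

$$\mathcal R^\star\le k^3(2/f)^k\left[2n^{-1/2}+18(k+1)(8/f)^{2k+1}n^{-f/2}\log^2n\right].$$

If $k\le c_f\log n$ with $c_f$ small enough, this is at most $n^{-f/4}$ for all large $n$. □
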